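# Noise-stable approximation by non-overlapping convolutional neural networks with a sigmoidal function

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many channels a non-overlapping convolutional neural network (CNN) needs in order to approximate a smooth function arbitrarily well while its amplification of input noise stays bounded. For mean-square amplification, four channels suffice at every input length and depth. Three do not suffice for a generic target, unless the network can simply copy its input to the last block. We find the exact order of the blow-up with one, two and three channels. We also determine the channel threshold for every finite moment $p\ge1$ of the noise response.

## 1 Introduction

A map that solves an inverse problem is applied to measured data, so it must be stable as well as accurate. Let $I=[0,1]$, let $x$ be uniform on $I^n$, and let $v$ be standard Gaussian noise. A bounded $C^1$ function $G$ satisfies
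$$\lim_{\sigma\downarrow0}\sigma^{-p}\,\mathbb E|G(x+\sigma v)-G(x)|^p=\mathbb E|v_1|^p\,\|\nabla G\|_p^p .$$
In particular, $\|\nabla G\|_2^2$ is the factor by which $G$ multiplies the variance of small noise (compare [1]).

Chang [2] proposed non-overlapping CNNs for inverse problems and reported experiments in which they are relatively insensitive to noise. Such a network has input length $n=k_1\cdots k_M$ and consists of $M$ blocks. Block $i$ applies one sigmoidal network with a single hidden layer to consecutive disjoint windows of length $k_i$. In the model analysed in [2], each window passes one number to the next block. We let it pass $c$ numbers, called channels. We assume $M\ge2$ and $k_M\ge2$, and write $K=n/k_M$ for the number of inputs seen by each position entering the last block.

Cybenko [3] and Hornik [4] proved universality for fully connected networks. Uniform universality is asserted in [2] for $c=1$, but the proof treats only targets that already have the compositional form of the network. The assertion fails on $I^n$ when $K\ge2$ (see the remark after Lemma 8, and [5] for constraints on such compositions). Approximation in mean square remains possible, and we ask what it costs in stability.

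The closest earlier work concerns a single bottleneck. Shannon [6] described the threshold effect of dimension-reducing codes. Kvalheim and Sontag [7] showed that autoencoders can confine topological obstructions to sets of small measure. Jacot [8] proved that interpolating through a one-dimensional bottleneck forces a large derivative somewhere. Cohen, DeVore, Petrova and Wojtaszczyk [9] studied Lipschitz encoders and decoders. These results do not decide whether the *average* response to noise must blow up.

Define
$$S_{c,p}(F,\varepsilon)=\inf\{\|\nabla G\|_p:\ G\text{ is a network with }c\text{ channels},\ \|G-F\|_2\le\varepsilon\},$$
with norms on $I^n$ and any number of hidden neurons. Write the input as $(x,y)\in I^K\times I^{n-K}$. Call $F\in C^1(I^n)$ *nondegenerate* if, for some $x_0$, the $K$ functions $\partial_{x_i}F(x_0,\cdot)$ are linearly independent. An example is $F_0=\sum_{i\le K}x_iy_i$. The condition is open in $C^1$. It is also dense, because the Gram determinant for $F+tF_0$ is a nonzero polynomial in $t$.

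**Theorem 1.** *Let $1\le p<\infty$ and*
$$\kappa(p)=\begin{cases}3,&1\le p<2,\\ 4,&p=2,\\ 2\lceil p\rceil-1,&p>2.\end{cases}$$
*If $c\ge\min\{K,\kappa(p)\}$, then $S_{c,p}(F,\varepsilon)\le C\|\nabla F\|_p$ for all $F\in C^1(I^n)$ and $\varepsilon>0$, where $C$ depends only on $p$ and the kernel lengths. Otherwise $S_{c,p}(F,\varepsilon)\to\infty$ as $\varepsilon\to0$ for every nondegenerate $F$.*

Thus a fixed number of channels gives stable approximation, however strongly the network compresses its input. The mean square is the only moment for which $\kappa(p)$ is even. The proof is in Section 2. For this moment we also determine the cost of using too few channels.

**Theorem 2.** *Let $F$ be nondegenerate and $c<K$. As $\varepsilon\to0$,*
$$S_{c,2}(F,\varepsilon)^2\asymp\begin{cases}\varepsilon^{-2K},&c=1,\\ \varepsilon^{-2},&c=2,\\ \log(1/\varepsilon),&c=3,\\ 1,&c\ge4,\end{cases}$$
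*with constants depending on $F$ and the kernel lengths.*

The one-channel networks of [2] therefore suffer a curse of dimensionality in their noise sensitivity. Theorem 2 is proved in Section 3.

We borrow the projection onto a grid skeleton from Federer and Fleming [10]. Its use in Sobolev approximation and the method of restricting to generic skeleta are standard [11, 12]. Random hierarchical partitions [13], maps into products of trees [14] and Morrey's conformal reparametrization [15] are also known tools. The main new steps are Lemmas 5, 9, 10 and 12, which settle the critical integer exponents.

## 2 Proof of Theorem 1

Fix $\varphi\in C^1(\mathbb R)$ with limits $0$ at $-\infty$ and $1$ at $+\infty$.

**Definition 3.** Put $c_0=c_M=1$ and $c_i=c$ otherwise. A *cascade* is a map $g_M\circ\mathbf g_{M-1}\circ\dots\circ\mathbf g_1$, where $g_i:\mathbb R^{c_{i-1}k_i}\to\mathbb R^{c_i}$ is locally Lipschitz and $\mathbf g_i$ applies $g_i$ to consecutive disjoint windows of $k_i$ positions. It is a *network* if each $g_i$ is a finite sum $\sum_t\beta_t\varphi(w_t\cdot z+b_t)$ with $\beta_t\in\mathbb R^{c_i}$.

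A map *factors through $\mathbb R^c$* if it equals $\gamma\circ f$, where $f$ takes values in $\mathbb R^c$ and both maps are Lipschitz. We extend Lipschitz maps into $\mathbb R^d$ or $I^d$ coordinatewise without comment. PL means piecewise linear, and $\mathcal H^j$ is Hausdorff measure.

**Lemma 4.** *Every cascade is a limit of networks of the same shape, uniformly on $I^n$ and in $W^{1,p}(I^n)$.*

**Proof.** For a bounded nonconstant $C^1$ activation, the sums in Definition 3 are dense in $C^1$ on compact sets [4, Theorem 3]. We replace the blocks from last to first, so the blocks above $g_i$ are already $C^1$.

Mollifying $g_i$ and applying this theorem gives sums $g^\nu\to g_i$ uniformly on a ball containing all inputs of block $i$, with bounded Lipschitz constants there. The outputs of block $i$, as functions on $I^n$, converge uniformly and weakly in $W^{1,p}$. By Mazur's lemma, convex combinations of tails converge strongly. Convex combinations of the $g^\nu$ are again admissible sums. Composition with the upper $C^1$ blocks preserves both convergences. ∎

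The next lemma passes a complex through a space in which it need not embed.

**Lemma 5.** *Let $P\subset I^d$ be a finite simplicial complex of pure dimension $j$. Put $c=3$ if $j=1$, $c=4$ if $j=2$, and $c=2j-1$ if $j\ge3$. The identity of $P$ is a limit, in $W^{1,j}$ on every $j$-simplex, of maps $P\to I^d$ that factor through $\mathbb R^c$. For $j=1$ the identity itself factors.*

**Proof.** Let $A:P\to\mathbb R^c$ be affine on simplices, with generic vertex images. It is injective on each simplex. By general position, the pairs $y\ne z$ in a product of simplices $\sigma\times\tau$ with $Ay=Az$ form a set of dimension at most $\dim\sigma+\dim\tau-c$. There are no triple points, since $3j<2c$.

A Lipschitz map that is constant on the fibres of $A$ factors through $\mathbb R^c$. Indeed, the induced map is Lipschitz on each of the finitely many simplices $A(\sigma)$, and hence on their union. For $j=1$, $A$ is injective and we are done.

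For $j\ge2$ and $z\in P$, the cutoff
$$\min\Big\{1,\ \frac{\log_+(|y-z|/r^2)}{\log(1/r)}\Big\}$$
vanishes near $z$ and tends to $1$ in $W^{1,j}$ as $r\to0$. Multiplying a Lipschitz map by finitely many such cutoffs therefore changes it arbitrarily little. For $j=2$ there are only finitely many double points. Cutting off the identity at all of them proves the lemma.

Let $j\ge3$. By convexity, the closure of the set of double pairs in each $\sigma\times\tau$ is empty, a point or a segment. Let $w$ be the identity, cut off at all points that occur in isolated pairs or in endpoints of these segments. Then $w$ is constant on fibres except along finitely many pairs of disjoint compact segments. These lie in the interiors of $j$-simplices, and $A$ identifies the two segments of a pair affinely. We choose them long enough that $w$ vanishes near their ends. Enclose them in thin disjoint cylinders whose double points all lie on the axes.

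Consider one pair of axes, parametrized compatibly with $A$ by an interval $J$. We shall make $w$ trace the same path on both. Choose equally spaced interior points $t_0<\dots<t_N$ such that $w$ vanishes on both axes outside $(t_0,t_N)$. First make $w$ constant on tiny balls about these points, by precomposing with 2-Lipschitz maps that collapse the balls. Then apply cutoffs inside the balls. The total change is arbitrarily small.

On the first axis, $w$ now traces loops $\alpha_1,\dots,\alpha_N$ separated by pauses at $0$. On the second it traces loops $\alpha_1',\dots,\alpha_N'$. Each loop runs straight from $0$ to $\beta(-1)$, along a path $\beta:[-1,1]\to I^d$, and straight from $\beta(1)$ to $0$. Here $\operatorname{Lip}\beta\le C/N$, with $C$ independent of $N$. The same loop is traced along the first coordinate axis by the following map on the unit ball of $\mathbb R^j$:
$$b(y)=\min\Big\{1,\frac{\log(1/|y|)}N\Big\}\;\beta\Big(\frac{y_1}{\max\{|y|,e^{-N}\}}\Big).$$
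It vanishes on the boundary, and $|\nabla b|\le C/(N\max\{|y|,e^{-N}\})$. Hence $\int|\nabla b|^j\le CN^{1-j}$, and this integral is invariant under scaling.

In the ball about $t_i$ on the first axis, where $w=0$, insert a tiny copy of the map $b$ for $\alpha_i'$. About $t_{i-1}$ on the second axis insert one for $\alpha_i$. The inserted energy is at most $CN^{2-j}$, which tends to $0$. Both axes now trace $\alpha_1\alpha_1'\cdots\alpha_N\alpha_N'$, with pauses.

Matching the finitely many pieces gives an increasing bi-Lipschitz bijection $h:J\to J$ such that $w$ at $t$ on the first axis equals $w$ at $h(t)$ on the second. On the first cylinder, normalized to radius one, put
$$H(t,y)=\big((1-|y|)h(t)+|y|t,\ y\big).$$
Do this for every pair, and let $H$ be the identity elsewhere. Then $H$ is a bi-Lipschitz homeomorphism of $P$, and $w\circ H^{-1}$ is constant on the fibres of $A$. So $w$ factors through $\mathbb R^c$. ∎

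Let $d>j$ and $y\in\mathbb R^d$. Let $m_i\in\mathbb Z+\frac12$ be nearest to $y_i$, and let $D(y)$ be the $(j+1)$-th smallest of the numbers $|y_i-m_i|$. Where $D>0$, define
$$\rho(y)_i=m_i+\frac{y_i-m_i}{2\max\{|y_i-m_i|,D(y)\}}.\tag{1}$$
This locally Lipschitz map sends each unit grid cube into its $j$-skeleton and moves each coordinate by at most $\frac12$. Moreover $|\nabla\rho|\le C/D$, and $\{D<t\}$ has measure $O(t^{j+1})$ in each cube. Thus $D^{-p}$ is locally integrable for $p<j+1$. For $\nu\in\mathbb N$ put $\rho_\nu(x)=\rho(\nu x)/\nu$.

**Lemma 6.** *Let $j=1$ if $p<2$ and $j=\lceil p\rceil$ otherwise. Then $\rho_\nu$ is a limit in $W^{1,p}(I^d)$ of maps $I^d\to I^d$ that factor through $\mathbb R^{\kappa(p)}$.*

**Proof.** Let $P$ be the triangulated $j$-skeleton of the grid of mesh $1/\nu$ in $I^d$. For measurable $h\ge0$,
$$\int_{I^d}h(\rho_\nu(x))\,D(\nu x)^{-p}\,dx\le C_\nu\int_Ph\,d\mathcal H^j.$$
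To see this, fix the signs and the order of the $|y_i-m_i|$, and divide the $j$ smallest by $D$. The Jacobian is a multiple of $D^j$, and $\int_0^{1/2}D^{j-p}\,dD<\infty$.

Consequently the maps $\gamma\circ f$ of Lemma 5 satisfy $\gamma\circ f\circ\rho_\nu\to\rho_\nu$ in $W^{1,p}$. Fix one of them. The map $f_t=\min\{1,D(\nu x)/t\}\,f\circ\rho_\nu$, extended by zero, is Lipschitz with constant $O(1/t)$. It differs from $f\circ\rho_\nu$ on a set of measure $O(t^{j+1})$. Since $p<j+1$, we get $\gamma\circ f_t\to\gamma\circ f\circ\rho_\nu$ in $W^{1,p}$ as $t\to0$. ∎

For the lower bounds we first extract an autoencoder from a network.

**Lemma 7.** *Let $F$ be nondegenerate. For every network $G$ with $c$ channels there are $C^1$ maps $f:\mathbb R^K\to\mathbb R^c$ and $\gamma:\mathbb R^c\to\mathbb R^K$ such that $u=\gamma\circ f$ satisfies, on $I^K$ and for $1\le q\le\infty$,*
$$\|u-\mathrm{id}\|_q\le C_F\|G-F\|_q,\qquad\|\nabla u\|_q\le C_F\|\nabla G\|_q .$$

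**Proof.** We may take $x_0$ interior. Choose a continuous $\psi:I^{n-K}\to\mathbb R^K$ such that $\Phi(x)=\int\psi(y)F(x,y)\,dy$ has derivative $\mathrm{Id}$ at $x_0$. The inverse function theorem and a cutoff give a $C^1$ map $\Theta$ with bounded derivative such that $\Theta\circ\Phi=\mathrm{id}$ on a small cube about $x_0$. Put $u(x)=\Theta\big(\int\psi(y)G(x,y)\,dy\big)$. The network depends on $x$ only through the $c$ outputs at the first position of block $M-1$, and so does $u$. The estimates on the small cube follow from Hölder's inequality. Rescale that cube to $I^K$. ∎

In Lemmas 8, 10 and 11, $u=\gamma\circ f$ is any such composition of $C^1$ maps, $e=u-\mathrm{id}$, and $\|e\|_2\le\varepsilon$ with $\varepsilon$ small. Implied constants do not depend on $u$ or $\varepsilon$. For a $j$-dimensional polyhedron $P\subset Q_0=[0,\frac12]^K$, $0<r\le1$ and $h\ge0$, Fubini's theorem gives
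$$\int_{Q_0}\int_Ph(a+ry)\,d\mathcal H^j(y)\,da\le\mathcal H^j(P)\int_{I^K}h.\tag{2}$$

**Lemma 8.** *Let $c<K$ and $j=\lceil c/2\rceil$. If $p>j$, then $\|\nabla u\|_p\gtrsim\varepsilon^{-2(1/j-1/p)}$. If $j=1$, then $\|\nabla u\|_1\gtrsim\log(1/\varepsilon)$.*

**Proof.** Let $P$ be the $j$-skeleton of the simplex $\Delta^{c+2}$. It embeds in $Q_0$, using as vertices those of a $(c+1)$-simplex and its barycentre.

Every continuous $g:P\to\mathbb R^c$ identifies points of two disjoint faces. We recall the argument of [16] for this van Kampen–Flores theorem. By the topological Radon theorem [17], every continuous map $\Delta^{c+2}\to\mathbb R^{c+1}$ identifies points of two disjoint faces. Apply it to $(g,\operatorname{dist}(\cdot,P))$, with $g$ extended continuously. One of the two faces has dimension at most $j$, so both points lie in $P$.

Hence there is $\delta>0$, depending only on $P$, such that
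$$\max_{a+rP}|e|\ge\delta r\qquad(a\in Q_0,\ 0<r\le1).\tag{3}$$

Let $p>j$ and $r=1$. Shrink a simplex by a factor $t\le1$ towards a point attaining this maximum, and apply Morrey's inequality on it. Averaging over $a$ by (2) gives
$$\delta\le C\big(t^{-j/2}\varepsilon+t^{1-j/p}\|\nabla e\|_p\big).$$
The choice $t=(2C\varepsilon/\delta)^{2/j}$ proves the first claim.

Let $j=1$ and $y_0\in P$. If $r\ge C\varepsilon$, Chebyshev's inequality gives $|e(a+ry_0)|\le\delta r/2$ for at least half of the $a\in Q_0$. For these $a$, the function $|e|$ crosses $(\delta r/2,\delta r)$ along the connected graph $a+rP$. By (2), the integral of $|\nabla e|$ over $\{\delta r/2<|e|<\delta r\}$ is $\gtrsim1$. Sum over dyadic $r$. ∎

This argument says nothing when $c=3$ and $p=2$, because on a surface a large error near one point can cost arbitrarily little energy. We need a different obstruction, in the spirit of Mac Lane's planarity criterion [18].

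**Lemma 9.** *The cycle space $V$ of $K_{3,3}$ over $\mathbb F_2$ has no symmetric bilinear product $V\times V\to V$ satisfying*
$$z*z=z,\qquad\operatorname{supp}(z*z')\subset\operatorname{supp}z\cup\operatorname{supp}z'.$$

**Proof.** Identify $V$ with the four-dimensional space of $3\times3$ matrices with zero row and column sums. Let $z_{ia}$ have zeros in row $i$ and column $a$, and ones elsewhere. The sum of the $z_{ia}$ over either index is zero.

Let $k\ne i$ and $b\ne a$. The product $z_{ia}*z_{kb}$ vanishes at $(i,b)$ and $(k,a)$, so it lies in the span of $z_{ia}$ and $z_{kb}$. Call its $(i,a)$ entry $\beta_{ia}$. This entry does not depend on $b$, because the products for the two choices of $b$ add up to $z_{ia}*z_{ka}$, which vanishes in column $a$. Likewise it does not depend on $k$. By symmetry,
$$z_{ia}*z_{kb}=\beta_{kb}z_{ia}+\beta_{ia}z_{kb}.$$
Summing over $b\ne a$ gives
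$$z_{ia}*z_{ka}=\Big(\sum_{b\ne a}\beta_{kb}\Big)z_{ia}+\beta_{ia}z_{ka}.\tag{4}$$
Exchanging $i$ and $k$ and comparing coefficients shows that $\sum_{b\ne a}\beta_{kb}=\beta_{ka}$. In the same way $\sum_{k\ne i}\beta_{ka}=\beta_{ia}$. Summing (4) over $k\ne i$ now gives $z_{ia}*z_{ia}=0$, a contradiction. ∎

**Lemma 10.** *If $c=3$ and $K\ge4$, then $\|\nabla u\|_2^2\gtrsim\log(1/\varepsilon)$.*

**Proof.** Embed $K_{3,3}$ in $\mathbb R^3$ and its suspension in $\mathbb R^4$, and let $P\subset Q_0$ be a copy of the suspension. Homology has coefficients in $\mathbb F_2$. The 2-cycles of $P$ are exactly the suspended cycles of $K_{3,3}$, so $H_2(P)$ has no product as in Lemma 9.

Let $\pi:U\to P$ be a retraction of a bounded open neighbourhood. Put $\delta'=(2+\sqrt K)\delta$, and fix $\delta>0$ so small that:

- the closed $2\delta'$-neighbourhood of $P$ lies in $U$;
- $\pi$ sends no point within $2\delta'$ of a triangle of $P$ to the barycentre of another triangle.

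Let $\Theta:\mathbb R^K\to\mathbb R^K$ be Lipschitz, equal to the identity on $U$ and to zero outside a ball. Choose $R>2\delta$ such that $\Theta$ vanishes at distance more than $R$ from any given point of $P$. We claim that there is $\eta>0$ such that every $C^1$ composition $u=\gamma\circ f$ through $\mathbb R^3$ satisfies
$$\mathcal H^2(B)+\int_{B\cap\{|e|\le R\}}|\nabla u|^2\,d\mathcal H^2\ge\eta,\qquad B=\{y\in P:|e(y)|\ge\delta\}.\tag{5}$$

Suppose that (5) fails. On $P$ put $u_1=\Theta\circ u$ and $u_0=\mathrm{id}+\theta(|e|)e$, where $\theta(t)=\min\{1,(2-t/\delta)_+\}$. Both maps equal $u$ off $B$, and $|u_0-\mathrm{id}|\le2\delta$. The area formula gives $\mathcal H^2(u_i(B))\le C\eta$.

Translate the grid of mesh $\delta$ at random. Call a coordinate of a point *central* if it is the midpoint of a grid interval. Almost surely no point of $u_0(P)\cup u_1(P)$ has three central coordinates. Projection onto the coordinate planes shows that some point of $u_0(B)\cup u_1(B)$ has two central coordinates with probability at most $C\eta/\delta^2$. For small $\eta$, fix a grid for which neither event occurs.

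Let $X$ be its 2-skeleton, and let $\rho$ be the corresponding projection (1) with $j=2$. The maps $\rho u_i:P\to X$ are continuous, and send no point of $B$ to the centre of a square. The coefficient of a square in the image of a 2-cycle is the local degree over its centre. By excision it depends only on the map near the preimage of that centre. Therefore
$$(\rho u_0)_*=(\rho u_1)_*:H_2(P)\to H_2(X).\tag{6}$$
Let $X'\subset U$ be the union of the squares centred within $\delta'$ of $P$. We regard $H_2(X')$ as a subspace of $H_2(X)$. The map $\rho u_0$ takes values in $X'$, and $\pi\rho u_0$ is homotopic to the identity by a straight-line homotopy followed by $\pi$.

Take a simplicial approximation $f'$ of $f$, from a subdivision of $P$ to a fine triangulation of $\mathbb R^3$, and put $h=\rho\Theta\gamma$. By compactness, if $f'$ is close enough to $f$, then $hf'$ is defined and homotopic to $\rho u_1$. Moreover, whenever $hf'(y)$ is the centre of a square, $y\notin B$ and that centre lies within $\delta'$ of $y$.

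For $z\in H_2(P)$, the cycle $f'_\#z$ bounds a unique finite set $\Omega(z)$ of tetrahedra in $\mathbb R^3$. Its indicator function is linear in $z$. Define
$$z*z'=\pi_*h_*\,\partial\big(\Omega(z)\cap\Omega(z')\big).$$
The boundary on the right is carried by $f'(\operatorname{supp}z\cup\operatorname{supp}z')$. Its image under $h_*$ therefore consists of squares centred within $\delta'$ of $\operatorname{supp}z\cup\operatorname{supp}z'$. So $\pi_*$ applies to it, and the choice of $\delta$ gives $\operatorname{supp}(z*z')\subset\operatorname{supp}z\cup\operatorname{supp}z'$. The product is symmetric and bilinear. By (6), $z*z=(\pi\rho u_0)_*z=z$. This contradicts Lemma 9 and proves (5).

Apply (5) to $y\mapsto(u(a+ry)-a)/r$ and average by (2). This gives, in $I^K$,
$$\big|\{|e|\ge\delta r\}\big|+\int_{\{\delta r\le|e|\le Rr\}}|\nabla u|^2\gtrsim1 .$$
The first term is at most $\varepsilon^2/(\delta r)^2$, so the integral is $\gtrsim1$ for $C\varepsilon\le r\le1$. The domains of integration are disjoint for $r=(\delta/2R)^i$, $i\ge0$. Summing over $i$ proves the lemma. ∎

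**Proof of Theorem 1.** Suppose $c<\min\{K,\kappa(p)\}$. Then $p>\lceil c/2\rceil$, or $p=1$ and $c\le2$, or $p=2$ and $c=3$. Lemmas 7, 8 and 10 give divergence in each case.

If $c\ge K$, the first $M-1$ blocks can copy their inputs. Then $F$ is itself a cascade, and Lemma 4 applies.

Let $c\ge\kappa(p)$. We use induction on $M$, for all tuples of kernel lengths. The case $M=1$ is Lemma 4. For $M\ge2$ and $\eta>0$, take a network $\Psi$ with kernel lengths $(k_1k_2,k_3,\dots,k_M)$ such that $\|\Psi-F\|_2\le\varepsilon/2$ and $\|\nabla\Psi\|_p\le C\|\nabla F\|_p+\eta$.

Split the input into windows $x^b\in I^{k_1}$. If $u=\gamma\circ f$ factors through $\mathbb R^c$, then $\Psi((u(x^b))_b)$ is a cascade with kernel lengths $(k_1,\dots,k_M)$. Its first block is $f$, and $\gamma$ is absorbed into the second. If $k_1\le c$, take $u=\mathrm{id}$ and apply Lemma 4.

Otherwise, Lemmas 6 and 4 show that $\Psi_\nu(x)=\Psi((\rho_\nu(x^b))_b)$ is a limit of such networks in $L^2$ and $W^{1,p}$. As $\nu\to\infty$, $\Psi_\nu\to\Psi$ in $L^\infty$, and uniformly
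$$|\nabla\Psi_\nu(x)|^p\le C\big(|\nabla\Psi(x)|^p+o(1)\big)\sum_bD(\nu x^b)^{-p}.$$
Since $D^{-p}$ is periodic and locally integrable, $\limsup_\nu\|\nabla\Psi_\nu\|_p\le C\|\nabla\Psi\|_p$. Letting $\eta\to0$ completes the induction. ∎

In network terms, each block moves its window onto a fine low-dimensional skeleton and transmits the resulting point. The unavoidable large errors occupy sets so thin that they contribute almost nothing to the noise response.

## 3 Proof of Theorem 2

We first sharpen the lower bound for one channel. As in [8], the decoder must trace a long curve. We show that this length is traversed on a set of small measure.

**Lemma 11.** *If $c=1$ and $K\ge2$, then $\|\nabla u\|_2\gtrsim\varepsilon^{-K}$.*

**Proof.** Work in $I^K$. Let $t_-$ be the least $t$ with $|\{f\le t\}|\ge\frac14$, and $t_+$ the greatest $t$ with $|\{f\ge t\}|\ge\frac14$. The set $\{t_-\le f\le t_+,\ |e|\le2\varepsilon\}$ has measure at least $\frac14$ and lies within $2\varepsilon$ of $\gamma([t_-,t_+])$. The $2\varepsilon$-neighbourhood of a curve of length $\Lambda$ has volume $O((\Lambda+\varepsilon)\varepsilon^{K-1})$. Hence $\int_{t_-}^{t_+}|\gamma'|\gtrsim\varepsilon^{1-K}$.

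Fix $t\in[t_-,t_+]$. Join two independent uniform points by changing one coordinate at a time. This path meets $f^{-1}(t)$ with probability at least $\frac1{16}$, and each of its segments lies on a uniformly distributed axis-parallel line. So the measures of the projections of $f^{-1}(t)$ onto the $K$ coordinate hyperplanes add up to at least $\frac1{16}$.

Let $B=\{|e|\ge1/(64K)\}$. The set $f^{-1}(t)\setminus B$ lies in the ball of radius $1/(64K)$ about $\gamma(t)$, whose projections contribute at most $\frac1{32}$. Thus $\mathcal H^{K-1}(f^{-1}(t)\cap B)\ge1/(32K)$. By the coarea formula,
$$\varepsilon^{1-K}\lesssim\int_B|\nabla u|\le|B|^{1/2}\|\nabla u\|_2\lesssim\varepsilon\|\nabla u\|_2.\qquad∎$$

On a finite tree with unit edges, let $s$ collapse the outer thirds of each edge to its endpoints and stretch the middle third linearly. A *corner square* of a product of two trees is a product of two outer thirds.

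**Lemma 12.** *Let $T,T'$ be finite trees and $\eta>0$. Choose a closed disc in the interior of each corner square. There are Lipschitz maps $\iota:T\times T'\to\mathbb R^3$ and $\pi:\iota(T\times T')\to T\times T'$ such that $\pi\iota=s\times s$ outside the discs, and the integral of $|\nabla(\pi\iota)|^2$ over the discs is less than $\eta$.*

**Proof.** Let $W\subset T$ and $W'\subset T'$ consist of the vertices and the closed middle thirds. Take a straight-line planar embedding $(a,h)$ of $T$ with no horizontal edge. Take a PL planar embedding $(a',h')$ of $T'$ with $h'$ injective on $W'$. For this, draw $T'$ generically and send the middle thirds to tiny segments at different heights. For small $\tau>0$ put
$$\iota_0(t,t')=\big(a(t)+\tau a'(t'),\ h(t),\ h'(t')\big).$$

Suppose that distinct points $(t,t')$ and $(\tilde t,\tilde t')$ have the same image. Then $t\ne\tilde t$ and $t'\ne\tilde t'$. For small $\tau$, the points $t,\tilde t$ are less than $\frac13$ apart. They have equal heights, so they do not lie on a common edge. Hence both lie in open outer thirds at one vertex. It follows that $s(t)=s(\tilde t)$ and $t,\tilde t\notin W$. Also $t'$ and $\tilde t'$ are not both in $W'$.

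Thus $s(t)=\pi_1\iota_0(t,t')$ for a PL map $\pi_1$, and $\iota_0$ is injective on $P_0=(W\times T')\cup(T\times W')$. Define $\pi_2\iota_0(t,t')=s(t')$ on $P_0$. Since $T'$ is contractible, $\pi_2$ extends to a PL map $\iota_0(T\times T')\to T'$. Put $\pi=(\pi_1,\pi_2)$.

The complement of $P_0$ is the union of the open corner squares. On such a square $Q$, the map $w=\pi\iota_0$ is PL of rank at most one. On $\partial Q$ it equals the constant value of $s\times s$. Extend it by this constant to $\mathbb R^2$.

Let $\chi:\mathbb R^2\to[0,1]$ be smooth, equal to $1$ near the edges of a triangulation of $Q$ for $w$, with compact support of small area. The smooth metric
$$g=(1-\chi)\,dw^{T}dw+\big(\chi\operatorname{Lip}(w)^2+\sigma\big)\mathrm{Id}$$
dominates $dw^Tdw$. Since $w$ has rank at most one, the $g$-area of $Q$ tends to $0$ with $\sigma>0$ and $|\operatorname{supp}\chi|$. By uniformization there is an orientation-preserving conformal diffeomorphism $H_0$ from the Euclidean plane to $(\mathbb R^2,g)$. Then $\int|\nabla(wH_0)|^2\le2\operatorname{Area}_g(Q)$.

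After a similarity, $H_0^{-1}(Q)$ lies inside the chosen disc. On that disc let $H$ be $H_0$ followed by the nearest-point retraction onto $Q$, so that $wH=wH_0$. It maps the boundary circle to $\partial Q$ with degree one. It therefore extends over the rest of $Q$ as a Lipschitz map into $\partial Q$ that fixes $\partial Q$. Let $\iota=\iota_0H$ on each corner square and $\iota=\iota_0$ elsewhere. ∎

**Proof of Theorem 2.** For $c\ge4$, use Theorem 1 and Poincaré's inequality. For $c=1,2,3$, the lower bounds follow from Lemma 7 together with Lemmas 11, 8 and 10, respectively.

By Lemma 4, it suffices to attain the upper bounds with cascades. We construct a map $u:I^K\to I^K$ that can be read from one output position of block $M-1$. The last block then computes $G=F(u(x^1),\dots,u(x^{k_M}))$, so that
$$\|G-F\|_2\lesssim\|u-\mathrm{id}\|_2,\qquad\|\nabla G\|_2\lesssim\|\nabla u\|_2 .$$

*One channel.* Let $h:I\to[0,N-1]$ be the staircase $\lfloor Nt\rfloor$ with its interior jumps replaced by linear ramps of width $N^{-3}$. The code $f(x)=\sum_{i\le K}(2N)^{i-1}h(x_i)$ is computed by a cascade, since blocks $2,\dots,M-1$ only form linear combinations with geometric weights.

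Two codes $\sum(2N)^{i-1}d_i$ with digits $0\le d_i<N$ either differ only in $d_1$ or are at least $N$ apart. So the map from a code to $(d_i/N)_i$ extends to a map $\gamma:\mathbb R\to I^K$ with Lipschitz constant $O(1/N)$. Put $u=\gamma\circ f$. Outside a set of measure $KN^{-2}$ we have $|u-\mathrm{id}|\lesssim1/N$ and $\nabla u=0$. On that set $|\nabla u|\lesssim N^{K+1}$. Hence $\|u-\mathrm{id}\|_2\lesssim1/N$ and $\|\nabla u\|_2\lesssim N^K$. Take $N\asymp1/\varepsilon$.

*Two channels.* Fix $L\in\mathbb N$ and $a\in[0,1]$. For $x\in I^d$ put
$$\ell_a(x)=\min_{i\le d,\ 1\le m\le L}\big\{m-1+2^L\operatorname{dist}(x_i,a+2^{-m}\mathbb Z)\big\}\in[0,L).$$
Let $T_a^d$ be the rooted tree whose vertices at depth $m=1,\dots,L$ are the half-open cubes of the grid $(a+2^{-m}\mathbb Z)^d$ that meet $I^d$, ordered by inclusion. Let $\xi_a(x)$ be the point at depth $\ell_a(x)$ on the branch of cubes containing $x$. On a wall of level $m$ we have $\ell_a\le m-1$. Hence $\xi_a$ is continuous, PL and $2^L$-Lipschitz.

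There is a PL merging map $(T_a^d)^k\to T_a^{kd}$: move all points up to the least of their depths, and take products of the corresponding cubes. It sends $(\xi_a(x^1),\dots,\xi_a(x^k))$ to $\xi_a(x^1,\dots,x^k)$, and it commutes with $s$. Let the first block compute $\xi_a$. Let each later block apply $s$ to its inputs and, except for the last block, merge them. Trees embed in the plane, so this uses two channels. The last block obtains $t_a(x)=s^{M-1}\xi_a(x)$, whose depth $|t_a(x)|$ is within $1$ of $\ell_a(x)$.

Define $y_a:T_a^K\to I^K$ by choosing a point of $I^K$ in each cube, choosing any point for the root, and interpolating along edges. Then $u_a=y_a\circ t_a$ satisfies, almost everywhere,
$$|u_a-\mathrm{id}|\lesssim2^{-\ell_a},\qquad|\nabla u_a|\lesssim2^{L-\ell_a}.\tag{7}$$
For uniformly random $a$ and fixed $x\in I^K$,
$$\Pr(\ell_a(x)<m)\le K\sum_{i\le m}2(m-i+1)2^{i-L}\le8K\,2^{m-L}.\tag{8}$$
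Thus $\int4^{-\ell_a}\lesssim2^{-L}$ for some $a$. By (7), $\|u_a-\mathrm{id}\|_2^2\lesssim2^{-L}$ and $\|\nabla u_a\|_2^2\lesssim2^L$. Take $2^L\asymp\varepsilon^{-2}$.

*Three channels.* First use four channels to run this construction for two shifts $a,a'$. Decode by
$$u=\theta u_a+(1-\theta)u_{a'},\qquad\theta=\min\{1,(|t_a|-|t_{a'}|)_+\}.$$
A term has positive weight only if its depth is within $1$ of the larger depth, and $|\nabla\theta|\lesssim2^L$. So (7) holds for $u$ with $\ell=\max\{\ell_a,\ell_{a'}\}$. For independent shifts, (8) gives
$$\mathbb E\int4^{-\ell}\lesssim\sum_{m=1}^L4^{-m}4^{m-L}=L4^{-L}.$$
Suitable shifts therefore give $\|u-\mathrm{id}\|_2^2\lesssim2^{-L}$ and $\|\nabla u\|_2^2\lesssim L$. Again take $2^L\asymp\varepsilon^{-2}$.

It remains to remove one channel. For $i=M-1,\dots,1$ in turn, replace the map $s\times s$ between blocks $i$ and $i+1$ by the map $\pi\iota$ of Lemma 12. Attach $\iota$ to block $i$ and $\pi$ to block $i+1$.

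At this stage the higher blocks form a fixed Lipschitz map, and each output of block $i$ is a fixed PL map $\Xi$ of its input window. Choose the discs to avoid the images of the linear pieces on which $\Xi$ has rank at most one. On the other pieces, $\Xi$ pushes Lebesgue measure forward to a measure of bounded density. The replacement therefore changes $G$ only on a set $E$ whose measure is at most a constant times the area of the discs. The new gradient satisfies $\int_E|\nabla G|^2\le C(|E|+\eta)$, where $C$ is independent of the discs and of $\eta$. So the error and the energy increase by arbitrarily little. After $M-1$ replacements the cascade has three channels. ∎

As in [2], one may attach several output neurons to the last hidden layer.

**Theorem 13.** *Theorems 1 and 2 hold for targets $F:I^n\to\mathbb R^m$ and networks with $c_M=m$. Here nondegeneracy means linear independence of the vector-valued functions $\partial_{x_i}F(x_0,\cdot)$ for some $x_0$.*

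**Proof.** The upper bounds do not use the output dimension. In Lemma 7, take $\psi$ with values in the $K\times m$ matrices. The rest is unchanged. ∎

## 4 An example from compressive sensing

We report no numerical experiments, but illustrate the theorems in the setting of [2]. Let $A$ be an $n\times m$ measurement matrix of rank $n=400$. The least-norm decoder $F(x)=A^+x$ is linear and injective, hence nondegenerate.

The kernel lengths $(2,200)$ used for MNIST in [2] give $K=2$. Any one-channel network within $\varepsilon$ of $F$ multiplies the variance of small noise by $\gtrsim\varepsilon^{-4}$, whereas two channels keep this factor bounded. For kernel lengths $(20,20)$, the optimal factors with one, two, three and four channels have orders $\varepsilon^{-40}$, $\varepsilon^{-2}$, $\log(1/\varepsilon)$ and $1$. These statements concern measurements spread over a cube as $\varepsilon\to0$, so they do not contradict experiments on a fixed data set.

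## 5 Conclusion

Non-overlapping CNNs can approximate every $C^1$ function in mean square with bounded mean-square noise response exactly when they have at least $\min\{K,4\}$ channels. We have found the optimal blow-up below this threshold, and the threshold itself for every finite moment $p\ge1$.

Our constructions do not control the number of hidden neurons, and we have not optimized the dependence of the constants on $n$. We also leave open the exact blow-up rates for $p\ne2$ and the thresholds for overlapping windows.
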